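\documentclass[a4paper]{llncs}

\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsfonts}

\newcommand{\A}{\mathbf{A}}

\title{Strong Symmetry and Local Positivity -- A Proof of Their Incompatibility without Counting Bits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
  Can a measure of shared information be symmetric in all of its arguments and
  still split the mutual information into non-negative parts?  Bertschinger,
  Rauh, Olbrich and Jost showed that, for three explanatory variables and under
  the axioms of Williams and Beer, it cannot.  Their proof and its later
  variants locate three bits in a system that only has room for two.

  We give a proof in which nothing is counted.  It follows one positive term of
  the decomposition and shows that this term is shared by two independent
  variables, which strong symmetry forbids.  The same example rules out strong
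  symmetry when local positivity is replaced by the strong monotonicity of
  Griffith and Ho.
\end{abstract}

\section{Introduction}

When several random variables $X_1,\dots,X_n$ carry information about a
variable~$S$, one would like to know which parts of this information are
available to which groups of variables.  Williams and Beer~\cite{WB} derive such
a decomposition from a measure $I_\cap$ of shared information.  Since mutual
information is symmetric and non-negative, it is tempting to ask that $I_\cap$
be symmetric in all its arguments, including~$S$, and that all terms of the
decomposition be non-negative.  The main theorem of Bertschinger, Rauh, Olbrich
and Jost~\cite{BROJ} says that for $n=3$ these two wishes contradict each other.

Their proof takes two independent bits and their XOR, determines $I_\cap$ on all
but one of the eighteen nodes of the partial information lattice, and finds a
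negative term at the remaining node.  Rauh et al.~\cite{RBOJ} adapted this
calculation to the identity property.  Kolchinsky~\cite{Kolchinsky} recast it as
a failure of inclusion-exclusion, and Matthias et al.~\cite{MMWG} isolated the
statement that some pair of the three bits must share information.  These
arguments all rest on a comparison of amounts of information.

Here we use AND and OR instead of XOR.  Then it suffices to know which variables
are independent and which are not.  The distribution is a classical
counterexample to the Ingleton inequality (see~\cite{MS,MC}), and
Gutknecht~\cite{Gutknecht} recently used it, with a different variable in the
role of~$S$, to show that local positivity excludes a source chain rule.  The
idea of detecting shared information by an auxiliary variable that adds nothing
to any single~$X_i$ is taken from Griffith and Ho~\cite{GH}.  Our contribution
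is the observation that these two ingredients prove the theorem of~\cite{BROJ}
in a few lines.

Section~\ref{sec:properties} recalls the definitions, and
Section~\ref{sec:proof} contains the whole proof.  In
Section~\ref{sec:comparison} we compare it with the shortest form of the
XOR-argument that we know, and we make precise in which sense it needs less.

\section{Properties of Shared Information and the Partial Information Lattice}
\label{sec:properties}

All random variables take finitely many values, and a set of random variables is
identified with the corresponding random vector.  A measure of shared
information assigns a real number $I_\cap(S:\A_1;\dots;\A_k)$ to jointly
distributed $S,\A_1,\dots,\A_k$.  We use the following properties, with the
names that they have in~\cite{BROJ}:
\begin{itemize}
\item[\textbf{(I)}] $I_\cap(S:\A)=I(S:\A)$.
  \hfill\emph{(self-redundancy)}
\item[\textbf{(M)}] $I_\cap(S:\A_1;\dots;\A_k)\le I_\cap(S:\A_1;\dots;\A_{k-1})$,
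  and the two sides agree if $\A_{k-1}\subseteq\A_k$.
  \hfill\emph{(monotonicity)}
\item[\textbf{(S$_1$)}] Permuting $S,\A_1,\dots,\A_k$ does not change the value of $I_\cap$.

  \hfill\emph{(strong symmetry)}
\end{itemize}

Fix $S$ and $X_1,\dots,X_n$.  A \emph{node} of the partial information (PI)
lattice is a non-empty family $\beta$ of non-empty subsets of
$\{X_1,\dots,X_n\}$, none of which contains another.  We call $\beta$
\emph{visible from}~$\A$ if some member of $\beta$ is a subset of~$\A$.  A node
that is visible from $\A$ is thus visible from every larger set.  By definition,
$\beta$ lies below the node $\{\A_1,\dots,\A_k\}$ if it is visible from
each~$\A_i$.  The local terms $I_\partial(S:\beta)$ are the unique numbers that
satisfy
\begin{equation}
  \label{eq:sum}
  I_\cap(S:\A_1;\dots;\A_k)
  =\sum_{\beta\text{ visible from each }\A_i} I_\partial(S:\beta)
\end{equation}
for all nodes $\{\A_1,\dots,\A_k\}$.  In particular, under~\textbf{(I)}, the
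mutual information $I(S:\A)$ is the sum of the local terms of the nodes visible
from~$\A$.  The last property is
\begin{itemize}
\item[\textbf{(LP)}] $I_\partial(S:\beta)\ge0$ for every node $\beta$.
  \hfill\emph{(local positivity)}
\end{itemize}

\section{The AND-OR-Example}
\label{sec:proof}

Let $X_1$ and $X_2$ be independent, uniformly distributed bits, and put
\begin{equation*}
  S=X_1\text{ AND }X_2,\qquad X_3=X_1\text{ OR }X_2 .
\end{equation*}
The events $S=1$ and $X_3=0$ are both possible, but they exclude each other.
So $S$ and $X_3$ are dependent:
\begin{equation}
  \label{eq:dependent}
  I(S:X_3)>0 .
\end{equation}
Now let $i\in\{1,2\}$.  Given $X_i=0$, the variable $S$ is constant, and given
$X_i=1$, the variable $X_3$ is constant.  So $S$ and $X_3$ are independent
given~$X_i$, which by the chain rule means
\begin{equation}
  \label{eq:nothing-new}
  I(S:X_iX_3)=I(S:X_i),\qquad i=1,2 .
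\end{equation}

\begin{theorem}[Bertschinger, Rauh, Olbrich and Jost]
  \label{thm:main}
  The properties \textup{\textbf{(S$_1$)}}, \textup{\textbf{(M)}},
  \textup{\textbf{(I)}} and \textup{\textbf{(LP)}} cannot all hold for one
  measure of shared information.  This is so even if \textup{\textbf{(LP)}} is
  only required for $n=3$.
\end{theorem}
\begin{proof}
  Suppose that they hold, and consider the example above.
  By~\eqref{eq:dependent}, some node $\beta$ visible from $X_3$ has
  $I_\partial(S:\beta)>0$.  This node is also visible from~$X_i$, for $i=1,2$.
  Otherwise the sum~\eqref{eq:sum} for $I(S:X_iX_3)$ would contain the positive
  term $I_\partial(S:\beta)$ on top of all terms of the sum for $I(S:X_i)$, and
  since no term is negative, \eqref{eq:nothing-new} would fail.  Therefore
  \begin{equation*}
    0<I_\partial(S:\beta)
    \overset{\textbf{(LP)}}{\le} I_\cap(S:X_1;X_2)
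    \overset{\textbf{(S$_1$)}}{=} I_\cap(X_1:X_2;S)
    \overset{\textbf{(M)},\textbf{(I)}}{\le} I(X_1:X_2)=0 ,
  \end{equation*}
  a contradiction.\qed
\end{proof}

The proof does not change if further variables $X_4,\dots,X_n$ are present, so
it applies to each fixed $n\ge3$.  A reader who wants all arguments of $I_\cap$
to be subsets of one system may take $X_4=S$.

Informally, $X_3$ knows something about~$S$, but this is no news to $X_1$ and no
news to~$X_2$.  In a non-negative decomposition both of them must have known it
already, and so they share it.  Strong symmetry, however, does not let
independent variables share anything.

\section{Comparison with the XOR-Example}
\label{sec:comparison}

The shortest proof of Theorem~\ref{thm:main} that we can assemble from earlier
work combines strong symmetry with the reasoning of~\cite{Kolchinsky} or with
\cite[Lemma~2]{MMWG}.  One takes $X_3=X_1\oplus X_2$ and $S=\{X_1,X_2,X_3\}$ and
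computes $I(S:X_i)=1$ for $i=1,2,3$ and $I(S:X_1X_2X_3)=2$.  One then adds the
three sums~\eqref{eq:sum} for the $I(S:X_i)$ and compares the result with the
sum over all nodes.  Since $3>2$, local positivity forces some positive term to
be counted more than once.  This does not tell us which pair shares the term, so
one concludes with the last line of our proof, using that all three pairs are
independent.

That argument is already short.  The proof in Section~\ref{sec:proof} removes
its quantitative part: No non-zero amount of information is evaluated, no sums
are added, and no multiplicities occur.  Only one pair has to be independent,
and strong symmetry is applied to this pair alone.

There is also a formal sense in which our argument needs less.  Griffith and
Ho~\cite{GH} consider the following property:
\begin{itemize}
\item[\textbf{(M$_1$)}] $I_\cap(S:\A_1;\dots;\A_k)\le I_\cap(S:\A_1;\dots;\A_{k-1})$,
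  and the two sides agree if $I(S:\A_j\A_k)=I(S:\A_k)$ for some $j<k$.
  \hfill\emph{(strong monotonicity)}
\end{itemize}
It mentions neither the PI lattice nor the local terms.  Given \textbf{(I)},
\textbf{(M)} and symmetry in $\A_1,\dots,\A_k$, it is a consequence
of~\textbf{(LP)}; compare Liardi et al.~\cite[Proposition~7]{Liardi}.  Indeed,
under these assumptions \eqref{eq:sum} holds for arbitrary families, because
deleting an argument that contains another one changes neither side.  If
$I(S:\A_j\A_k)=I(S:\A_k)$, then, as in the proof above, every node with a
positive term that is visible from $\A_j$ is visible from~$\A_k$.  Hence
omitting $\A_k$ does not change the sum.

For the AND-OR-example this consequence of local positivity is enough:

\begin{proposition}
  \label{prop:M1}
  The properties \textup{\textbf{(S$_1$)}}, \textup{\textbf{(M$_1$)}} and
  \textup{\textbf{(I)}} cannot all hold for one measure of shared information.
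\end{proposition}
\begin{proof}
  By~\eqref{eq:nothing-new} and~\textbf{(M$_1$)}, we may add $X_1$ and then
  $X_2$ to the arguments of $I_\cap(S:X_3)$ without changing its value.  Thus
  \begin{equation*}
    I(S:X_3)=I_\cap(S:X_3;X_1;X_2)=I_\cap(X_1:X_2;S;X_3)\le I(X_1:X_2)=0,
  \end{equation*}
  which contradicts~\eqref{eq:dependent}.\qed
\end{proof}

For the XOR-example it is not enough.  There, every set of variables consists of
linear forms in a uniformly distributed vector over~$\mathbb{F}_2$.  Write
$V_{\A}$ for the span of the forms in~$\A$.  Then $H(\A)=\dim V_{\A}$, and so
$I(S:\A)=\dim(V_S\cap V_{\A})$.  On such variables the function
\begin{equation*}
  I_\cap(S:\A_1;\dots;\A_k)=\dim(V_S\cap V_{\A_1}\cap\dots\cap V_{\A_k})
\end{equation*}
satisfies \textbf{(S$_1$)}, \textbf{(I)} and the inequality
in~\textbf{(M$_1$)}.  It also satisfies the equality condition: If
$I(S:\A_j\A_k)=I(S:\A_k)$, then a comparison of dimensions gives
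\begin{equation*}
  V_S\cap V_{\A_j}\subseteq V_S\cap(V_{\A_j}+V_{\A_k})=V_S\cap V_{\A_k},
\end{equation*}
and $V_{\A_k}$ can be dropped from the intersection.  Hence any proof of
Theorem~\ref{thm:main} that uses only the variables of the XOR-example has to
draw more from local positivity than~\textbf{(M$_1$)}.

The XOR-example keeps one advantage.  Its variable $S$ is the system itself, and
this is why it also yields the separate results on the identity property
in~\cite{RBOJ,MMWG}.  We do not reprove those results here.

\section{Conclusions}

We have proved the theorem of~\cite{BROJ} from one dependence, one independence
and two conditional independences among four binary variables.  The proof looks
at a single node of the PI lattice, and it never needs to know which node this
is.

In~\cite{BROJ} it is left undecided whether the conflict should be blamed on
strong symmetry or on the lattice.  Proposition~\ref{prop:M1} gives a partial
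answer.  If one keeps self-redundancy and strong monotonicity in the
form~\textbf{(M$_1$)}, then strong symmetry has to go, whatever structure is
used to organize the local terms.

\begin{thebibliography}{99}

\bibitem{WB}
Williams, P.L., Beer, R.D.:
Nonnegative decomposition of multivariate information.
arXiv:1004.2515 (2010)

\bibitem{BROJ}
Bertschinger, N., Rauh, J., Olbrich, E., Jost, J.:
Shared information -- new insights and problems in decomposing information in complex systems.
In: Proceedings of the European Conference on Complex Systems 2012, Springer (2013) 251--269.
arXiv:1210.5902

\bibitem{RBOJ}
Rauh, J., Bertschinger, N., Olbrich, E., Jost, J.:
Reconsidering unique information: Towards a multivariate information decomposition.
In: IEEE International Symposium on Information Theory (2014) 2232--2236.
arXiv:1404.3146

\bibitem{Kolchinsky}
Kolchinsky, A.:
A novel approach to the partial information decomposition.
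Entropy \textbf{24}(3) (2022) 403.
arXiv:1908.08642

\bibitem{MMWG}
Matthias, P.H., Makkeh, A., Wibral, M., Gutknecht, A.J.:
Novel inconsistency results for partial information decomposition.
arXiv:2512.16662 (2025)

\bibitem{MS}
Mat\'u\v{s}, F., Studen\'y, M.:
Conditional independences among four random variables~I.
Combinatorics, Probability and Computing \textbf{4} (1995) 269--278

\bibitem{MC}
Mat\'u\v{s}, F., Csirmaz, L.:
Entropy region and convolution.
arXiv:1310.5957 (2013)

\bibitem{Gutknecht}
Gutknecht, A.J.:
Partial information decomposition when some sources are known: A source chain rule and a no-go theorem.
arXiv:2610.33743 (2026)

\bibitem{GH}
Griffith, V., Ho, T.:
Quantifying redundant information in predicting a target random variable.
arXiv:1411.4732 (2014)

\bibitem{Liardi}
Liardi, A., Down, K.J.A., Blackburne, G., Neri, M., Mediano, P.A.M.:
The mathematical landscape of partial information decomposition: A comprehensive review of properties and measures.
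arXiv:2603.06678 (2026)

\end{thebibliography}

\end{document}
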